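\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{theo}{Theorem}

\newcommand{\oa}{\overline{a}}
\newcommand{\oc}{\overline{c}}
\newcommand{\ot}{\overline{t}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ov}{\overline{v}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Det}{\mathit{Det}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\mem}{\mathrel{\varepsilon}}
\newcommand{\dn}{\mathord{\downarrow}}

\begin{document}

\title{Over a Data Type, Cyclic and Inductive Calculi are Equivalent Exactly for Sequential Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brotherston and Simpson conjectured that cyclic proofs and explicit induction prove the same sequents. This is known to fail in pure logic and to hold in the presence of Peano arithmetic. We locate the boundary for every background theory that describes an infinite free data type or has pairing. The two calculi agree for all inductive definitions over such a theory if and only if it is sequential, that is, it can code finite sets. For theories of the natural numbers this means that addition and multiplication are definable, and one fixed sequent with a cut-free cyclic proof decides the matter. In particular, the conjecture fails over Presburger arithmetic. Over a class of finite ordered structures, with no uninterpreted symbols added, it holds exactly when least fixed point logic collapses to first-order logic on the class.
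\end{abstract}

\section{Introduction}

A cyclic proof unfolds inductive predicates until a smaller instance of an earlier goal comes back. No induction hypothesis has to be invented, and this makes the method attractive for automation. Brotherston and Simpson conjectured that it is only a convenience: their cyclic calculus CLKID$^\omega$ should prove the same sequents as their inductive calculus LKID \cite[Conjecture~7.7]{BS}. Voicu and Li \cite{VL} proposed a translation that assembles the induction hypotheses from the sequents of the cyclic proof. No translation can work in general, since Berardi and Tatsuta later refuted the conjecture \cite{BTno}. It does hold when both calculi contain Peano arithmetic \cite{Simpson,BTyes}.

A prover usually works between these extremes. It has a background theory, such as linear arithmetic or a theory of lists and trees, and its user writes inductive definitions on top of that theory. The results above do not say whether cycles can be replaced by induction there. The counterexample of \cite{BTno} becomes provable once the numbers are ordered, whereas the positive results assume all of arithmetic.

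In this paper we give the exact condition, for background theories that describe an infinite free data type or have pairing. The calculi agree for all inductive definitions over the theory if and only if the theory is \emph{sequential} (Theorem~\ref{main}). Sequentiality is sufficient for arbitrary theories. For theories of the natural numbers we obtain the converse of the results of \cite{Simpson,BTyes}: the equivalence forces the theory to contain Peano arithmetic. Moreover, there is one cut-free cyclic proof such that, if its endsequent can be proved by induction over such a theory, then so can the endsequent of every cyclic proof (Theorem~\ref{numeric}).

The method also applies outside this class. The equivalence fails over every decidable structure with an injective successor and distinct numerals (Theorem~\ref{decidable}). Over a class of finite ordered structures, with no uninterpreted symbols added, it amounts to the collapse of least fixed point logic to first-order logic (Theorem~\ref{finite}).

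The negative results come from one construction. We define inductively the inputs that a deterministic program accepts and those that it rejects, and we add productions that derive everything from an input that is in both sets. A cyclic proof shows that there is no such input. An inductive proof can do so only if the background theory already has a formula that separates the two sets. Thus the equivalence forces the theory to express recursion explicitly.

Section~II reviews earlier work, and Section~III recalls the calculi on a running example. Section~IV contains the results and their proofs. Section~V lists what remains open.

\section{Related Work}

We use three results of Brotherston and Simpson \cite{BS}. First, LKID is sound and complete for Henkin models. Second, CLKID$^\omega$ is sound for standard models. Third, every LKID proof can be converted into a cyclic one.

For the converse, Voicu and Li \cite{VL} attach to each inductive predicate a conjunction of formulas read off the nodes at which it is unfolded. They illustrate this on entailments between predicates defined over numerals, among them a pair that tracks parity, and they suggest that induction hypotheses can always be recombined from parts of the endsequent. Our test sequents concern predicates of the same kind, and we ask what their induction hypotheses must be able to express.

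Berardi and Tatsuta \cite{BTno} separate the calculi by the 2-Hydra statement, using a Henkin model with nonstandard numbers and an uninterpreted predicate. They also show that LKID proves 2-Hydra from $sx\neq0$ once $\le$ is defined. Simpson \cite{Simpson} proves that cyclic arithmetic is Peano arithmetic, and Das \cite{Das} refines this by logical complexity. Berardi and Tatsuta \cite{BTyes} treat general inductive definitions under arithmetic, with predicates for their stage numbers. Our proof of sufficiency also uses stages, but obtains them without any assumption of induction on numbers. It relies on the technique of definable cuts in sequential theories \cite{Pudlak,HP}.

When well-founded induction on stages is available, cyclic proofs can be translated directly \cite{SD,LW,GO}. Lemma~\ref{sound} is a semantic form of this known fact. We include a short proof, which uses size-change graphs \cite{LJB} and an argument in the style of Dickson's lemma (compare \cite{VCW}).

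The failure of invariants to be definable is a classical source of incompleteness in Hoare logic \cite{Wand}. Closest to our construction, De Angelis et al.\ \cite{DFPP} exhibit Horn clauses that have no solution in linear arithmetic, but acquire one when two predicates are unfolded together. Such examples do not by themselves give unprovability in LKID, where an induction hypothesis may mention the inductive predicates. Our collapse productions make that freedom useless.

\section{Preliminaries}

\subsection{First-order logic with inductive definitions}

We work in classical first-order logic with equality, as in \cite{BS}. A signature $\Sigma$ is countable. It has function symbols, ordinary predicates, and finitely many inductive predicates $P_1,\ldots,P_h$. An inductive definition set $\Phi$ is a finite set of \emph{productions}
\[
\frac{Q_1(\ou_1)\ \ldots\ Q_l(\ou_l)\quad P_{j_1}(\ot_1)\ \ldots\ P_{j_m}(\ot_m)}{P_i(\ot)},
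\]
where the $Q$'s are ordinary. A tuple of relations $(X_1,\ldots,X_h)$ on a structure $M$ is \emph{closed} if every production is a true implication when each $P_i$ is read as $X_i$. We call $M$ \emph{standard} if $(P_1^M,\ldots,P_h^M)$ is the least closed tuple.

An \emph{atom of $M$} is an expression $P_i(\oa)$ with $\oa$ in $M$. An \emph{instance} of a production is obtained by assigning elements of $M$ to its variables. ``Definable'' allows parameters unless we say otherwise.

\begin{exam}\label{parity}
Our running example has the productions
\[
\frac{}{Y(0)}\qquad\frac{}{Z(s0)}\qquad\frac{Y(x)}{Y(ssx)}\qquad\frac{Z(x)}{Z(ssx)}
\]
\[
\frac{Y(y)\quad Z(y)}{Y(x)}\qquad\frac{Y(y)\quad Z(y)}{Z(x)}.
\]
In the standard model on $\mathbb N$, the predicates $Y$ and $Z$ are the even and the odd numbers. The last two productions never apply.
\end{exam}

\subsection{A proof system for induction (LKID)}

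LKID extends the sequent calculus with equality and substitution. It has a right rule for each production and an induction rule for each inductive predicate, in which the induction hypotheses are arbitrary formulas. We need only its semantics.

\begin{defi}[Henkin model]
A structure $M$ is a \emph{Henkin model} of $\Phi$ if $(P_1^M,\ldots,P_h^M)$ is closed and is contained, componentwise, in every closed tuple of definable relations.
\end{defi}

A sequent is provable in LKID if and only if it is true in all Henkin models \cite{BS}.\footnote{In \cite{BS} the closed tuples range over a Henkin class. The definable relations form the least Henkin class, so the same structures are obtained.} The Henkin models are axiomatized by a first-order scheme, so the compactness theorem applies to them.

\begin{exam}\label{parityhenkin}
Expand $(\mathbb N,0,s,\le)$ by $Y=Z=\mathbb N$. Every definable subset of $\mathbb N$ is still finite or cofinite. In a definable pair closed under the productions of Example~\ref{parity}, both sets are infinite, so they meet, so both are $\mathbb N$. Hence this is a Henkin model. It falsifies the sequent $Y(x),Z(x)\vdash{}$, whose succedent is empty.
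\end{exam}

\subsection{A cyclic proof system CLKID$^\omega$}

CLKID$^\omega$ replaces induction by the \emph{case-split rule}. This rule infers $\Gamma,P_i(\ou)\vdash\Delta$ from one premise for each production of $P_i$. The variables of the production are renamed to be fresh. If its conclusion is $P_i(\ot)$, the corresponding premise replaces $P_i(\ou)$ by the equations $\ou=\ot$ and the premises of the production. The inductive ones among these are the \emph{case-descendants} of $P_i(\ou)$.

A \emph{trace} along a path in a derivation selects an inductive atomic formula in each antecedent. At a case-split it may pass from the principal formula to a case-descendant, and this is a \emph{progress point}. Otherwise it keeps the same formula, up to the changes made by the substitution and left equality rules.

\begin{defi}[Cyclic proof]
A \emph{cyclic proof} is a finite derivation in which every leaf that is not an axiom is identified with an inner node carrying the same sequent. Every infinite path in the resulting graph must have a tail followed by a trace with infinitely many progress points.
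\end{defi}

\begin{exam}
Assume that $s$ is injective and never $0$. To prove $Y(x),Z(x)\vdash{}$, split on $Y(x)$ and then on $Z(x)$. A case that comes from one of the last two productions contains $Y(y),Z(y)$, so it returns to the endsequent. So does the case $x=ssy=ssz$, since then $y=z$. The other cases contradict the assumptions. The trace condition is checked as in Lemma~\ref{cyclic} below. Together with Example~\ref{parityhenkin}, this refutes the conjecture even over the complete theory of $(\mathbb N,0,s,\le)$.
\end{exam}

\subsection{Background theories}

\begin{defi}[Base]
A \emph{base} is a triple $\B=(\Sigma,\Phi,T)$, where $T$ is a set of $\Sigma$-sentences. A \emph{model} of $\B$ is a Henkin model of $\Phi$ that satisfies $T$. A calculus proves $\Gamma\vdash\Delta$ \emph{over} $\B$ if it proves $T_0,\Gamma\vdash\Delta$ for some finite $T_0\subseteq T$. The calculi \emph{agree} over $\B$ if LKID and CLKID$^\omega$ prove the same sequents over $\B$.
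\end{defi}

By completeness and compactness, LKID proves a sequent over $\B$ if and only if the sequent is true in all models of $\B$.

An \emph{extension} of $\B$ may add symbols, axioms, and productions whose conclusions are new inductive predicates. The reduct of a model of an extension is a model of $\B$, because a tuple closed under $\Phi$ can be completed by full relations for the new predicates.

In an \emph{extension by definitions}, the only new symbols besides the inductive predicates are finitely many ordinary predicates $Q$. Each comes with an axiom $\forall\ox\,(Q(\ox)\leftrightarrow F)$ for a $\Sigma$-formula $F$, and there are no other new axioms. In other words, we add inductive definitions whose side conditions are formulas of the base.

\begin{defi}[Kinds of base]
Let $\B=(\Sigma,\Phi,T)$ be a base.
\begin{itemize}
\item $\B$ is a \emph{data type base} if $\Sigma$ contains a finite set of constructors, including a constant and a symbol of positive arity, and an inductive predicate $D$ with the following properties. The productions of $D$ infer $D(c(x_1,\ldots,x_m))$ from $D(x_1),\ldots,D(x_m)$, one for each constructor $c$. The theory $T$ contains $\forall x\,D(x)$ and says that the constructors are injective with disjoint ranges. The base is \emph{numeric} if the constructors are $0$ and $s$.
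\item $\B$ \emph{has pairing} if there is a formula $\mathit{Pair}(x,y,z)$, read ``$z$ codes $(x,y)$'', such that in every model there are at least two elements, every pair has a code, and no element codes two different pairs.
\item $\B$ is \emph{sequential} if there is a formula $x\mem y$ such that every model satisfies
\begin{equation}\label{AS}
\begin{gathered}
\exists e\,\forall y\,\neg(y\mem e),\\
\forall a\,\forall x\,\exists b\,\forall y\,(y\mem b\leftrightarrow y\mem a\vee y=x).
\end{gathered}
\end{equation}
\end{itemize}
\end{defi}

A data type base may contain any other symbols, productions and axioms. Its models satisfy \emph{structural induction}: if a definable set $X$ is closed under the constructors, then replacing $D^M=M$ by $X$ leaves the tuple of inductive predicates closed, so $X=M$.

The axioms (\ref{AS}) are those of adjunctive set theory. They give a standard definition of the sequential theories, which are the theories that can code finite sequences \cite{Pudlak,MPS}. Peano arithmetic is sequential: let $y\mem a$ say that the $y$-th binary digit of $a$ is $1$. The induction-free arithmetic $\mathrm{PA}^-$ is also sequential \cite{Jerabek}.

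\section{Equivalence of LKID and CLKID$^\omega$}

We first show that agreement of the calculi forces sequentiality (Lemmas~\ref{cyclic}--\ref{data}). We then prove the converse (Lemmas~\ref{bottom}--\ref{ranks}) and collect the theorems. Our first step generalizes the running example.

\begin{defi}[Program]
A \emph{program} $\pi$ of arity $k\geq1$ is a finite set of \emph{instructions}
\[
C\mid\ot\Rightarrow{\textstyle\bigwedge}(\ou_1,\ldots,\ou_m)
\quad\mbox{or}\quad
C\mid\ot\Rightarrow{\textstyle\bigvee}(\ou_1,\ldots,\ou_m).
\]
Here $m\ge0$, the tuples $\ot,\ou_j$ consist of $k$ terms, and the \emph{guard} $C$ is a formula, which may be absent. We write $\yes$ for the empty conjunction, $\no$ for the empty disjunction, and $\ou$ for $\bigwedge(\ou)$.
\end{defi}

Let $Y$ and $Z$ be new inductive predicates of arity $k$. The \emph{evaluation productions} of a conjunctive instruction are
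\[
\frac{C\quad Y(\ou_1)\ \ldots\ Y(\ou_m)}{Y(\ot)}\qquad
\frac{C\quad Z(\ou_j)}{Z(\ot)}\quad(1\le j\le m).
\]
For a disjunctive instruction, $Y$ and $Z$ are exchanged. The two \emph{collapse productions} are
\[
\frac{Y(\oy)\quad Z(\oy)}{Y(\ox)}\qquad\frac{Y(\oy)\quad Z(\oy)}{Z(\ox)},
\]
where the variables $\ox,\oy$ are all distinct. Let $\B_\pi$ be the extension by definitions of $\B$ that names each guard by an ordinary predicate and adds all these productions. Within $\B_\pi$ we identify a guard with its name.

The set $\Det_\pi$ consists of the universal closures of the following formulas, in which the primed instruction has its variables renamed apart:
\begin{itemize}
\item $\neg(C\wedge C'\wedge\ot=\ot')$, for any two distinct instructions;
\item $C\wedge C'\wedge\ot=\ot'\rightarrow\ou_j=\ou_j'$, for each instruction paired with a copy of itself and each $j$.
\end{itemize}
We call $\pi$ \emph{deterministic} over $\B$ if $\Det_\pi$ holds in all models of $\B$. The \emph{test sequent} of $\pi$ is
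\[
S_\pi:\qquad\Det_\pi,\ Y(\ox),\ Z(\ox)\vdash{}.
\]

\begin{lemma}\label{cyclic}
Every test sequent has a cut-free cyclic proof.
\end{lemma}

\begin{IEEEproof}
Split on $Y(\ox)$. In the collapse case the antecedent contains the case-descendants $Y(\oy)$ and $Z(\oy)$, and weakening and substitution lead back to $S_\pi$. In every other case split on $Z(\ox)$, and treat its collapse case in the same way.

Each remaining sequent comes from two instructions. Its antecedent contains $C$, $C'$, $\ox=\ot$ and $\ox=\ot'$, and the left equality rule yields $\ot=\ot'$. If the instructions are distinct, the branch is closed by the first kind of formula in $\Det_\pi$.

Suppose they are the same. One split has produced an atomic formula for every index $j$, and the other has produced one for a single index. For that index the antecedent contains both $Y(\ou_j)$ and $Z(\ou_j')$. The second kind of formula in $\Det_\pi$ gives $\ou_j=\ou_j'$. We rewrite $Z(\ou_j')$ to $Z(\ou_j)$ and return to $S_\pi$ by weakening and substitution. None of these steps uses a cut.

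An infinite path visits the root infinitely often. At each return, each of the two inductive formulas is reached by a trace that starts at the previous visit and has a progress point. Choose one such trace for each. The inductive formulas at the successive visits then form an infinite, finitely branching forest with two roots. By K\"onig's lemma it has an infinite branch, which is the required trace.
\end{IEEEproof}

A \emph{solution} of $\pi$ in a structure is a pair of \emph{disjoint} relations closed under the evaluation productions. We say that $\B$ \emph{solves} $\pi$ if two $\Sigma$-formulas without parameters define a solution in every model of $\B$.

\begin{lemma}\label{collapse}
Let $\pi$ be deterministic over $\B$. If LKID proves $S_\pi$ over $\B_\pi$, then $\B$ solves $\pi$. Consequently, if the calculi agree over all extensions by definitions of $\B$, then $\B$ solves every deterministic program.
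\end{lemma}

\begin{IEEEproof}
Suppose that some model $M$ of $\B$ has no definable solution. Expand $M$ by the named guards and by $Y=Z=M^k$. The expansion has the same definable relations as $M$, and its inductive predicates form a closed tuple.

Let $(X_1,\ldots,X_h,Y',Z')$ be any closed tuple of definable relations. Then $P_i^M\subseteq X_i$ for each $i$, since $M$ is a model of $\B$. The pair $(Y',Z')$ is closed under the evaluation productions but is not a solution, so $Y'$ meets $Z'$. The collapse productions now give $Y'=Z'=M^k$. Hence the expansion is a model of $\B_\pi$. It falsifies $S_\pi$, a contradiction.

So every model of $\B$ has a definable solution. For formulas $F(\ox,\oc)$ and $G(\ox,\oc)$, the statement that they define a solution is a first-order property of $\oc$. By compactness there are finitely many pairs $(F_i,G_i)$ such that, in every model, one of them defines a solution for some $\oc$. Take the componentwise intersection of all the solutions so defined, over all $i$ and $\oc$. It is definable without parameters, by the same formulas in every model. It is closed, being an intersection of closed pairs. Its components are disjoint, since at least one solution takes part.

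The last assertion follows from Lemma~\ref{cyclic}.
\end{IEEEproof}

\begin{lemma}\label{pairing}
If $\B$ has pairing and solves every deterministic program, then $\B$ is sequential.
\end{lemma}

\begin{IEEEproof}
Let $\mathit{Cons}(x,a,b)$ be the formula
\[
\exists p\,(\mathit{Pair}(x,a,p)\wedge\mathit{Pair}(p,p,b)).
\]
Every pair $(x,a)$ has such a $b$, and $b$ determines $(x,a)$. The following membership test is therefore deterministic:
\[
\begin{array}{r@{\ \mid\ }l}
\neg\exists x\exists a\,\mathit{Cons}(x,a,b)&(y,b)\Rightarrow\no\\
\mathit{Cons}(y,a,b)&(y,b)\Rightarrow\yes\\
\mathit{Cons}(x,a,b)\wedge x\neq y&(y,b)\Rightarrow(y,a).
\end{array}
\]
Let $(Y,Z)$ be its solution. Call $a$ \emph{decided} if $Y(y,a)\vee Z(y,a)$ holds for all $y$. Let $y\mem a$ say that $a$ is decided and $Y(y,a)$.

Let $e$ code a pair of distinct elements. The first instruction gives $Z(y,e)$ for all $y$, so $e$ is decided and has no members.

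Now let $a$ and $x$ be given. If $a$ is not decided it has no members, and we may replace it by $e$. Choose $b$ with $\mathit{Cons}(x,a,b)$. Then $Y(x,b)$ holds. For $y\ne x$, $Y(y,a)$ implies $Y(y,b)$ and $Z(y,a)$ implies $Z(y,b)$. So $b$ is decided. By disjointness, its members are exactly $x$ and the members of $a$.
\end{IEEEproof}

When there is no pairing to start from, we use the following program $\pi_\times$. It checks whether $x\times y+u=z$.
\[
\begin{array}{l@{\ \Rightarrow\ }l}
(x,0,0,0)&\yes\\
(x,0,0,sz)&\no\\
(x,sy,0,z)&(x,y,x,z)\\
(x,y,su,0)&\no\\
(x,y,su,sz)&(x,y,u,z)
\end{array}
\]
It has no guards, and it is deterministic whenever $s$ is injective and never $0$.

Given a solution $(Y,Z)$ of a program and a set $N$, call $z\in N$ the \emph{value} of a tuple $\oa$ if $Y(\oa,z)$ holds and $Z(\oa,z')$ holds for all other $z'\in N$. By disjointness, a tuple has at most one value.

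\begin{lemma}\label{arith}
Let $M$ be a structure in which $s$ is injective and never $0$. Suppose that there is a least definable set $N$ containing $0$ and closed under $s$, and that $\pi_\times$ has a definable solution. Then there are operations $+$ and $\times$ that make $N$ a model of Peano arithmetic. They are defined from $N$ and the solution by fixed formulas.
\end{lemma}

\begin{IEEEproof}
Induction on $N$ holds for all definable properties. In particular, every element of $N$ is $0$ or the successor of an element of $N$. The instructions therefore give three facts:
\begin{itemize}
\item $(x,0,0)$ has the value $0$;
\item if $(x,y,u)$ has the value $z$, then $(x,y,su)$ has the value $sz$;
\item if $(x,y,x)$ has the value $z$, then so does $(x,sy,0)$.
\end{itemize}
By induction on $y$, with an inner induction on $u$, every $(x,y,u)\in N^3$ has a value $f(x,y,u)$. Put
\[
x+u=f(x,s0,u),\qquad x\times y=f(x,y,0).
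\]
Induction on $u$ gives $f(x,0,u)=u$. Hence $x+0=f(x,0,x)=x$ and $x+su=s(x+u)$. Another induction on $u$ gives $f(x,y,u)=x\times y+u$. Hence $x\times0=0$ and $x\times sy=f(x,y,x)=x\times y+x$. The induction axioms hold because the operations are definable in $M$.
\end{IEEEproof}

\begin{lemma}\label{data}
A data type base that solves every deterministic program is sequential.
\end{lemma}

\begin{IEEEproof}
If some constructor $c$ has arity at least two, then $z=c(x,y,\ldots,y)$ is a pairing and Lemma~\ref{pairing} applies. Otherwise the constructors are constants $c_0,\ldots,c_{p-1}$ and unary symbols $s_0,\ldots,s_{q-1}$, with $p,q\ge1$. Write $0$ for $c_0$ and $s$ for $s_0$. We argue in an arbitrary model, using formulas that do not depend on it.

Consider the program with the instructions $0\Rightarrow\yes$ and $sx\Rightarrow x$, together with $c_i\Rightarrow\no$ and $s_jx\Rightarrow\no$ for $i,j\neq0$. By structural induction, its solution $(Y,Z)$ partitions the model. So $N=Y$ contains $0$, contains $sx$ exactly when it contains $x$, and contains no value of any other constructor. Let $X$ be definable, contain $0$ and be closed under $s$. Structural induction on the formula $x\in N\rightarrow x\in X$ gives $N\subseteq X$. Thus Lemma~\ref{arith} makes $N$ a model of Peano arithmetic.

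Next we number the elements. Let $E_j(m,n)$ say that $m\in N$ and $n=p+j+q\times m$. For $i<p$ and $j<q$, take the instructions
\[
\begin{array}{r@{\ \mid\ }l}
n=i&(c_i,n)\Rightarrow\yes\\
n\ne i&(c_i,n)\Rightarrow\no\\
E_j(m,n)&(s_jx,n)\Rightarrow(x,m)\\
\neg\exists m\,E_j(m,n)&(s_jx,n)\Rightarrow\no.
\end{array}
\]
This program is deterministic. By structural induction, its solution gives every $x$ a value $\#x\in N$, with $\#c_i=i$ and $\#(s_jx)=p+j+q\times\#x$. By division with remainder, $\#x$ determines the outer constructor of $x$ and the value of its argument, if it has one. A further structural induction shows that $\#$ is injective.

Finally, let $y\mem a$ say that $a\in N$ and the binary digit of $a$ in position $\#y$ is $1$. This relation satisfies (\ref{AS}).
\end{IEEEproof}

We turn to the converse. We show that a Henkin model satisfies all cyclically provable sequents if it can measure the heights of derivations, and that (\ref{AS}) provides such a measure.

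\begin{defi}[Ranking]
A \emph{scale} in $M$ is a nonempty linear order $(J,<)$, given by a definable set of tuples modulo a definable equivalence and by a definable order relation, with two properties. Every nonempty definable subset has a least element, and every element other than the least has an immediate predecessor.

A \emph{ranking} of $M$ is a definable map $\rk$ from the true atoms to a scale, such that every true atom $\alpha$ is the conclusion of a production instance whose premises are true and whose inductive premises have rank below $\rk(\alpha)$.
\end{defi}

A scale may have infinite descending sequences that are not definable. So the usual soundness proof by infinite descent does not apply, and we replace it by an argument about definable sets.

Let $\succ$ be a definable transitive relation, and write $X\dn q=\{r\in X: q\succ r\}$. Call $X$ \emph{bottomless} if it is definable and nonempty, and $X\dn q\neq\emptyset$ for all $q\in X$.

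\begin{lemma}\label{bottom}
(i) If a bottomless set $X$ is the union of definable sets $X_1,\ldots,X_m$, then $X_j\dn q$ is bottomless for some $j$ and some $q\in X$.

(ii) Suppose that $\succ$ is a relation on $J^k$ for a scale $J$, and that $r\succ r'$ implies $r_i'<r_i$ for some $i$. Then no subset of $J^k$ is bottomless.
\end{lemma}

\begin{IEEEproof}
(i) By transitivity, $X\dn q$ is bottomless for every $q\in X$. This settles $m=1$. If $X_1\dn q$ is nonempty for all $q\in X$, then each of these sets is bottomless. Otherwise choose $q\in X$ with $X_1\dn q=\emptyset$. Then $X\dn q$ is the union of the sets $X_j\dn q$ with $j\ge2$. By induction on $m$, some $(X_j\dn q)\dn q'$ with $q'\in X\dn q$ is bottomless, and this set is $X_j\dn q'$.

(ii) Suppose otherwise, and choose a bottomless $X$ on which as many coordinates as possible are constant. Put $X_{i,a}=\{r\in X: r_i<a\}$, and fix $r\in X$. The bottomless set $X\dn r$ is the union of the sets $X_{i,r_i}\dn r$, where $i$ ranges over the coordinates that are not constant on $X$. By (i), for one such $i$ the definable set
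\[
A=\{a\in J: X_{i,a}\dn q\mbox{ is bottomless for some }q\in X\}
\]
is nonempty. Let $a$ be its least element, with witness $q$. Since $X_{i,a}$ is nonempty, $a$ has an immediate predecessor $b$.

Split $X_{i,a}\dn q$ into $X_{i,b}\dn q$ and the part on which coordinate $i$ equals $b$. The second part has no bottomless subset, by the choice of $X$. So (i) gives a bottomless set $X_{i,b}\dn q'$ with $q'\in X$. Then $b\in A$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{sound}
In a Henkin model with a ranking, the endsequent of every cyclic proof is true.
\end{lemma}

\begin{IEEEproof}
Let the antecedent at node $v$ contain $k_v$ inductive atomic formulas. Consider a nonempty path from $v$ to $w$. Say that $(r,r')\in J^{k_v}\times J^{k_w}$ \emph{obeys} the path if $r_j'\le r_i$ whenever a trace along it leads from the $i$-th formula at $v$ to the $j$-th formula at $w$, with strict inequality if the trace has a progress point.

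Put $(v,r)\succ(w,r')$ if $(r,r')$ obeys some nonempty path from $v$ to $w$. This relation is transitive, since a trace along a concatenation splits into two traces. It is definable on the finite disjoint union of the sets $J^{k_v}$, since only finitely many systems of inequalities arise.

Let $X$ be the definable set of all $(v,r)$ such that some valuation falsifies the sequent at $v$ and gives these $k_v$ formulas the ranks $r$. Suppose that the endsequent is false, so that $X\ne\emptyset$. We claim that $X$ is bottomless.

Take a valuation that falsifies the sequent at $v$. If the rule at $v$ is a case-split, use the production instance that the ranking provides for the principal atom. Assigning the fresh variables accordingly falsifies the corresponding premise, and the case-descendants have smaller rank than the principal atom. For any other rule, the usual soundness argument falsifies a premise; for the right rules of the $P_i$ it uses that $(P_1^M,\ldots,P_h^M)$ is closed. In all cases, a trace step without progress keeps the same atom of $M$. So the old and new ranks obey the edge taken, which proves the claim.

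By Lemma~\ref{bottom}(i), some subset of $\{v\}\times J^{k_v}$ is bottomless for a single node $v$. To reach a contradiction we check the hypothesis of Lemma~\ref{bottom}(ii).

Suppose that $(r,r')$ obeys a cycle at $v$ and that $r_i\le r_i'$ for all $i$. Then $(r,r)$ obeys the cycle too. The path that goes from the root to $v$ and then repeats the cycle forever has a tail with an infinitely progressing trace. At successive visits to $v$, this trace selects coordinates of $r$ whose values never increase and decrease infinitely often. This is impossible, since $r$ has finitely many coordinates.
\end{IEEEproof}

\begin{lemma}\label{ranks}
A Henkin model in which a definable relation satisfies (\ref{AS}) has a ranking.
\end{lemma}

\begin{IEEEproof}
The theory (\ref{AS}) interprets Robinson's arithmetic $\mathrm Q$ \cite{MPS,Visser}, and $\mathrm Q$ interprets $\mathrm I\Delta_0$ \cite[Chapter~V]{HP}. So $M$ interprets a linear order $I$ with least element $0$, in which every $n$ has an immediate successor $n+1$ and every $n\ne0$ has an immediate predecessor. We use no other property of $I$.

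Kuratowski's construction gives every pair a code, and a code determines its pair. Codes need not be unique. By iteration we can code tuples of any fixed length.

Let $U$ be the definable set of those $b$ such that, for every $a$, some element has as its members exactly those of $a$ and those of $b$. By (\ref{AS}), $U$ contains all empty sets and singletons. If $b,b'\in U$, then a union of $b$ and $b'$ exists. It lies in $U$, because we can form $(a\cup b)\cup b'$ for every $a$.

Say that $\oc=(c_1,\ldots,c_h)\in U^h$ \emph{lists} the atom $P_i(\oa)$ \emph{at} $n\in I$ if some member of $c_i$ codes $\oa$ followed by a representative of $n$. Call $\oc$ a \emph{certificate} if every atom that it lists at some $n$ is the conclusion of a production instance whose premises are true and whose inductive premises it lists below $n$. Every atom listed in a certificate is true, because the inductive predicates are closed.

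Let $H(\alpha,n)$ say that some certificate lists $\alpha$ at a number $\le n$. This is a definable relation. Suppose that a production instance has true ordinary premises, and that $H(\beta,n)$ holds for each of its inductive premises $\beta$. Take the union of the finitely many certificates involved, and adjoin the conclusion $\alpha$ at $n+1$. The result is a certificate, so $H(\alpha,n+1)$ holds.

A \emph{cut} is a definable, downward closed subset of $I$ that contains $0$ and is closed under successor. For a cut $K$, the atoms $\alpha$ with $H(\alpha,n)$ for some $n\in K$ form a definable tuple of relations. It is closed, by the previous paragraph. Since $M$ is a Henkin model, we obtain:
\begin{quote}
$(*)$ For every true atom $\alpha$ and every cut $K$, there is $n\in K$ with $H(\alpha,n)$.
\end{quote}

Let $\alpha$ be true. The set $\{n:\neg H(\alpha,n)\}$ is definable and downward closed, and by $(*)$ it is not a cut. So it is empty or has a largest element. In both cases there is a least $n$ with $H(\alpha,n)$, which we take as $\rk(\alpha)$. By $(*)$, $\rk(\alpha)$ lies in every cut.

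Let $J$ consist of $0$ and all $n$ that are at most the rank of some true atom. This is a definable initial segment of $I$, and it is contained in every cut. Suppose that a definable $X\subseteq J$ has no least element. Then the set of $n\in I$ such that no element of $X$ is $\le n$ is a cut disjoint from $X$, so $X$ is empty. Hence $J$ is a scale. A certificate that lists $\alpha$ at $\rk(\alpha)$ provides the production instance required of a ranking.
\end{IEEEproof}

\begin{theo}[Criterion for equivalence]\label{main}
Let $\B$ be a data type base or a base with pairing. The following are equivalent.
\begin{itemize}
\item[(a)] The calculi agree over every extension of $\B$.
\item[(b)] The calculi agree over every extension by definitions of $\B$.
\item[(c)] $\B$ is sequential.
\end{itemize}
The implication from (c) to (a) holds for every base.
\end{theo}

\begin{IEEEproof}
Clearly (a) implies (b). By Lemmas~\ref{collapse}, \ref{pairing} and~\ref{data}, (b) implies (c).

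Assume (c), and let $\B'$ extend $\B$. Every model of $\B'$ satisfies (\ref{AS}), so it has a ranking by Lemma~\ref{ranks}. By Lemma~\ref{sound}, a sequent with a cyclic proof over $\B'$ is true in all these models. By completeness, LKID proves it over $\B'$. The opposite inclusion is the translation of \cite{BS}.
\end{IEEEproof}

\begin{theo}[One sequent suffices]\label{numeric}
For a numeric base $\B$, conditions (a)--(c) are also equivalent to each of the following.
\begin{itemize}
\item[(d)] LKID proves $S_{\pi_\times}$ over $\B_{\pi_\times}$.
\item[(e)] There are $\Sigma$-formulas that, provably in LKID over $\B$, define operations $+$ and $\times$ satisfying the axioms of Peano arithmetic.
\end{itemize}
\end{theo}

\begin{IEEEproof}
By Lemma~\ref{cyclic}, (b) implies (d). Assume (d). Then $\B$ solves $\pi_\times$ by Lemma~\ref{collapse}. In every model $M$, structural induction allows us to apply Lemma~\ref{arith} with $N=M$. Completeness gives (e). Finally, (e) implies (c) by means of binary digits.
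\end{IEEEproof}

\begin{exam}
Take any expansion of $(\mathbb N,0,s)$, and form the numeric base from its complete theory. The calculi agree for all inductive definitions exactly when the structure defines $+$ and $\times$. This holds for successor with divisibility \cite{Robinson}. It fails for Presburger arithmetic and for every decidable expansion of it, although LKID may use numerical induction on all formulas, including those that mention $Y$ and $Z$.

The counterexample is always $S_{\pi_\times}$. This sequent, its nine productions and its cut-free cyclic proof mention only $0$, $s$, $Y$, $Z$ and equality. Yet no numeric base proves it by induction unless the base defines multiplication. Its induction hypotheses therefore cannot be assembled from its cyclic proof in the manner of \cite{VL}.
\end{exam}

Lemma~\ref{collapse} also applies to bases that Theorem~\ref{main} does not cover. The next result includes the ordered group of integers and the field of real numbers, with $sx=x+1$.

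\begin{theo}[Decidable structures]\label{decidable}
Let $M$ be a structure with a decidable theory, in a signature $\Sigma$ without inductive predicates. Suppose that $s$ is injective in $M$ and that $0,s0,ss0,\ldots$ are distinct. Then the calculi disagree over some extension by definitions of $(\Sigma,\emptyset,\mathrm{Th}(M))$.
\end{theo}

\begin{IEEEproof}
Take a deterministic counter machine whose sets of accepted and rejected inputs are recursively inseparable. Represent a configuration by the tuple of numerals for its state and its counters, and write the transitions as instructions. An increment replaces $x$ by $sx$. A conditional decrement has one instruction for the pattern $0$, and one with the guard $sx\neq0$ that replaces $sx$ by $x$. Accepting states lead to $\yes$ and rejecting states to $\no$. This program is deterministic.

If the calculi agreed over all extensions by definitions, Lemma~\ref{collapse} would give a solution $(Y,Z)$ definable without parameters. By induction on the length of a run, $Y$ contains the initial configuration of every accepted input, and $Z$ contains that of every rejected input. A decision procedure for $\mathrm{Th}(M)$ would then separate the two sets.
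\end{IEEEproof}

Finally, let $\K$ be a class of finite structures in a finite signature containing $<$, $0$ and $s$. Each member has a universe $\{0,\ldots,n-1\}$, with the usual order and $sx=\min(x+1,n-1)$. The base $\B_\K$ has one inductive predicate $D$, generated by $0$ and $s$. Its axioms are $\forall x\,D(x)$ and all first-order sentences true throughout $\K$.

\begin{theo}[Finite ordered structures]\label{finite}
The calculi agree over every extension by definitions of $\B_\K$ if and only if every formula of least fixed point logic is equivalent on $\K$ to a first-order formula.
\end{theo}

\begin{IEEEproof}
Suppose that the calculi agree. By induction on formulas, it suffices to define the least fixed point of a first-order formula $\varphi(R,\ox,\overline p)$ that is positive in the $k$-ary symbol $R$. Put $\varphi$ in negation normal form, with its bound variables distinct from $\ox,\overline p$. Let $R^\tau$ denote its stages, so that $R^0=\emptyset$ and $R^{n^k}$ is the fixed point.

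A \emph{position} $(\psi,\ov,\tau,b)$ consists of a subformula $\psi$, a valuation $\ov$ of the variables of $\varphi$, a number $\tau\le n^k$ and an element $b$. It is \emph{true} if $\psi$ holds under $\ov$ with $R=R^\tau$, where, if $\psi$ begins with a quantifier, that quantifier is restricted to the elements $\le b$. For large $n$, positions are coded by tuples of a fixed length, with $\tau$ written in base $n$. The following instructions evaluate them.
\begin{itemize}
\item A literal without $R$ leads to $\yes$ or $\no$, according to its truth value.
\item $R(\ot)$ leads to $\no$ if $\tau=0$. Otherwise it leads to $(\varphi,\ov[\ox:=\ot],\tau-1,n-1)$.
\item A conjunction or disjunction of $\psi_1,\psi_2$ leads to the same connective applied to the positions $(\psi_j,\ov,\tau,n-1)$.
\item $\psi=\forall y\,\chi$ leads to the conjunction of $(\chi,\ov[y:=b],\tau,n-1)$ and, if $b>0$, $(\psi,\ov,\tau,b-1)$. For $\exists y\,\chi$ we use the disjunction.
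\end{itemize}
First-order guards distinguish the cases and define the next positions. The program is deterministic on $\K$, and hence over $\B_\K$. By Lemma~\ref{collapse} it has a solution $(Y,Z)$ given by fixed formulas, in which $D$ may be replaced by a true formula.

Each step lowers $(\tau,|\psi|,b)$ lexicographically. So in every large member of $\K$, the true positions lie in $Y$ and the false ones in $Z$. Thus $Y(\varphi,\ov,n^k,n-1)$ defines the fixed point. Each of the finitely many small members is characterized by a sentence, and on it the fixed point can be listed using numerals.

Conversely, suppose that the two logics coincide on $\K$, and let $\B'$ be an extension by definitions of $\B_\K$. The ordinary premises of its productions are equivalent to formulas in the signature of $\K$. Choose $d\geq1$ such that $n^d$ exceeds the number of atoms whenever $n\ge2$. Read $d$-tuples as numbers in base $n$.

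On finite structures, let $H(\alpha,\tau)$ say that the atom $\alpha$ has a derivation of height at most $\tau$, where an instance with no inductive premises has height $0$. This relation is computable in polynomial time. On finite ordered structures every such relation is definable in least fixed point logic \cite{Immerman,Vardi}. So $H$ is defined on $\K$ by first-order formulas. The following first-order statements about these formulas hold in all members with $n\ge2$, and therefore in every model $M$ of $\B'$ with at least two elements.
\begin{itemize}
\item If $H(\alpha,\tau)$, then $\alpha$ is the conclusion of a production instance with true ordinary premises, each of whose inductive premises $\beta$ satisfies $H(\beta,\tau')$ for some $\tau'<\tau$.
\item The atoms $\alpha$ with $\exists\tau\,H(\alpha,\tau)$ form a closed tuple.
\end{itemize}

As for data type bases, $M$ satisfies induction with respect to $0$ and $s$. So every nonempty definable subset of $M$ has a least element, and $M^d$ with the lexicographic order is a scale. By the second statement, every true atom satisfies $H(\alpha,\tau)$ for some $\tau$. By the first, applied to a counterexample with least $\tau$, every atom with $H(\alpha,\tau)$ is true. Hence the least such $\tau$ gives a ranking, and Lemma~\ref{sound} applies to $M$.

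A model with one element is standard, so cyclic proofs are sound there as well. Completeness finishes the proof.
\end{IEEEproof}

The Ordered Conjecture of Kolaitis and Vardi \cite{KV} says that least fixed point logic is more expressive than first-order logic on every infinite class of finite ordered structures. By Theorem~\ref{finite}, it is equivalent to the statement that, for every infinite $\K$, cyclic proofs are stronger than induction over some extension by definitions of $\B_\K$. Either answer has major consequences in complexity theory \cite{AK}.

\section{Further Work}

Some hypothesis on the base is needed for (b) to imply (c). In a dense linear order without endpoints, there are only finitely many inequivalent formulas in each finite set of variables. So every inductive definition closes at a finite stage, and every model of an extension by definitions is standard. This theory satisfies (b), but it is decidable and therefore not sequential. Condition (a) is more demanding, since it allows uninterpreted symbols. We do not know whether (a) forces an arbitrary base with only infinite models to be sequential, when sets may be coded by tuples.

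Our criterion concerns all inductive definitions over a base at once. It does not classify the individual definition sets for which the calculi agree. Also, our inductive proofs are obtained through the completeness theorem, so we have no bound on their size. It would be useful to turn Lemmas~\ref{bottom}--\ref{ranks} into an explicit translation, and to see whether they have intuitionistic counterparts.

\begin{thebibliography}{99}

\bibitem{AK} A.~Atserias and P.~G. Kolaitis. First-order logic vs.\ fixed-point logic in finite set theory. In \emph{LICS}, 1999.

\bibitem{BTyes} S.~Berardi and M.~Tatsuta. Equivalence of inductive definitions and cyclic proofs under arithmetic. In \emph{LICS}, 2017.

\bibitem{BTno} S.~Berardi and M.~Tatsuta. Classical system of Martin-L\"of's inductive definitions is not equivalent to cyclic proofs. \emph{Logical Methods in Computer Science}, 15(3), 2019. arXiv:1712.09603.

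\bibitem{BS} J.~Brotherston and A.~Simpson. Sequent calculi for induction and infinite descent. \emph{Journal of Logic and Computation}, 21(6):1177--1216, 2011.

\bibitem{Das} A.~Das. On the logical complexity of cyclic arithmetic. \emph{Logical Methods in Computer Science}, 16(1), 2020.

\bibitem{DFPP} E.~De Angelis, F.~Fioravanti, A.~Pettorossi, and M.~Proietti. Predicate pairing for program verification. \emph{Theory and Practice of Logic Programming}, 18(2):126--166, 2018.

\bibitem{GO} L.~Grotenhuis and D.~Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054, 2026.

\bibitem{HP} P.~H\'ajek and P.~Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.

\bibitem{Immerman} N.~Immerman. Relational queries computable in polynomial time. \emph{Information and Control}, 68:86--104, 1986.

\bibitem{Jerabek} E.~Je\v r\'abek. Sequence encoding without induction. \emph{Mathematical Logic Quarterly}, 58(3):244--248, 2012.

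\bibitem{KV} P.~G. Kolaitis and M.~Y. Vardi. Fixpoint logic vs.\ infinitary logic in finite-model theory. In \emph{LICS}, 1992.

\bibitem{LJB} C.~S. Lee, N.~D. Jones, and A.~M. Ben-Amram. The size-change principle for program termination. In \emph{POPL}, 2001.

\bibitem{LW} G.~E. Leigh and D.~Wehr. Unravelling cyclic first-order arithmetic. arXiv:2507.20865, 2025.

\bibitem{MPS} J.~Mycielski, P.~Pudl\'ak, and A.~S. Stern. \emph{A Lattice of Chapters of Mathematics (Interpretations between Theorems)}. Memoirs of the AMS 426, 1990.

\bibitem{Pudlak} P.~Pudl\'ak. Cuts, consistency statements and interpretations. \emph{Journal of Symbolic Logic}, 50(2):423--441, 1985.

\bibitem{Robinson} J.~Robinson. Definability and decision problems in arithmetic. \emph{Journal of Symbolic Logic}, 14(2):98--114, 1949.

\bibitem{Simpson} A.~Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. In \emph{FoSSaCS}, 2017.

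\bibitem{SD} C.~Sprenger and M.~Dam. On the structure of inductive reasoning: circular and tree-shaped proofs in the $\mu$-calculus. In \emph{FoSSaCS}, 2003.

\bibitem{Vardi} M.~Y. Vardi. The complexity of relational query languages. In \emph{STOC}, 1982.

\bibitem{Visser} A.~Visser. Cardinal arithmetic in the style of Baron von M\"unchhausen. \emph{Review of Symbolic Logic}, 2(3):570--589, 2009.

\bibitem{VL} R.~Voicu and M.~Li. Cyclic and inductive calculi are equivalent. arXiv:1103.4694, 2011.

\bibitem{VCW} D.~Vytiniotis, T.~Coquand, and D.~Wahlstedt. Stop when you are almost-full. In \emph{ITP}, 2012.

\bibitem{Wand} M.~Wand. A new incompleteness result for Hoare's system. \emph{Journal of the ACM}, 25(1):168--175, 1978.

\end{thebibliography}

\end{document}
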